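# What a Trial Reveals About Future Models When Trust Is Nearly Appropriate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine learning (ML) model affects outcomes through its predictions and through the trust that its performance earns. Recent work uses monotonicity in performance to bound the impact of an untrialed model from an earlier randomized controlled trial (RCT). That work does not ask whether the trust is well placed. Let $\delta$ be the most that mean outcomes could be improved by misleading decision-makers about a model's performance. We show that $\delta$ governs what one trial can reveal about future models. Models of equal performance must respond to trust in parallel, up to an error of exact order $\sqrt\delta$. This gives difference-in-differences bounds that need overlap in only one arm, with a lower bound that is tight at $\delta=0$. We then find the minimax error over all designs and estimators. For a scalar metric such as precision, with $n$ units and $k$ arms, it has order $n^{-1/2}+k^{-1}+(\delta/n)^{1/4}+\delta$. With unrestricted arms we also find the rate for performance vectors of every dimension. Neither smoothness nor a margin condition is required.

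## 1 Introduction

A trial of ML decision support evaluates particular models, and those models are soon replaced. Standard off-policy evaluation does not carry the results over to a replacement, because decision-makers may respond differently to the same prediction once it comes from a better model.

Chen and Oberst (2025) formalize this by letting a performance metric $M$ affect outcomes directly. Zhang, Skalnes, Chen and Oberst (2026) add true labels. They assume that a correct prediction is never worse than an incorrect one, and that higher performance helps on correct predictions and hurts on incorrect ones. They obtain an interval for the value of a new model and, under margin conditions, estimate its endpoints at rate $n^{-1/2}$. The interval itself need not be short. For a model that outperforms every trialed arm, their lower bound assigns the worst possible outcome to each non-neutral error.

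Trust thus has a benefit and a cost, but these assumptions do not relate the two. We ask what follows when decision-makers balance them nearly correctly, so that **no false report of a model's performance would improve mean outcomes by more than $\delta$**. Every causal model with outcomes in $[0,1]$ has this property for some $\delta\le1$, and $\delta=1$ recovers the earlier setting.

Our contributions are as follows. (i) We prove that the condition forces parallel trends in trust, with error $O(\sqrt\delta)$, and that this order is attained. (ii) We derive bounds that let one arm supply overlap in predictions while other arms supply the relevant performance. (iii) We determine the minimax error of evaluating a future model from one trial. At $\delta=0$ and for a scalar metric, the value itself is estimable at rate $n^{-1/2}$. At $\delta=1$, no trial fixed in advance is uniformly consistent.

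As in Zhang et al., labels are observed and unaffected by predictions. Two-sided conclusions require the new model's performance to lie inside the trialed range. The lower bound in (ii) does not. Related work is discussed in Appendix D.

## 2 Setup & Causal Model

**Notation:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|_1$ the $\ell_1$ norm. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $k$, $\delta$ or the outcome mechanism.

**Problem Setup:** A unit has features $X$ and a label $Z$ in a finite set. A model $\pi$ predicts $\hat z$ with probability $\pi(\hat z\mid x)$. Deterministic models are a special case. We work within one of the subgroups on which performance is judged. Finitely many known subgroups can be treated separately and averaged.

**Assumption 2.1 (Data generating process).** The assigned model $\Pi$ is independent of $(X,Z,\epsilon_Y)$, and $\epsilon_Y$ is independent of $(X,Z)$. The prediction $\hat Z$ is drawn from $\Pi(\cdot\mid X)$ with fresh randomness, and
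$$Y=f_Y\big(X,Z,M(\Pi),\hat Z,\epsilon_Y\big)\in[0,1].$$
Performance is a ratio $M(\pi)=N(\pi)/D(\pi)\in\mathbb R^d$, where
$$N(\pi)=\mathbb E\sum_{\hat z}\pi(\hat z\mid X)\,a(X,Z,\hat z),\qquad D(\pi)=\mathbb E\sum_{\hat z}\pi(\hat z\mid X)\,b(X,Z,\hat z),$$
for known functions with $|a|\le b\le1$.

We call $M$ a *hit rate* if $d=1$ and $a=b\,\mathbf 1\{\hat z=z\}$. Accuracy, precision, recall and $F_1$ are hit rates. Sensitivity and specificity together give $d=2$, after a fixed rescaling. Apart from control arms, all models have $D(\pi)>0$.

> **Example 2.1 (Alerts).** A model raises an alert ($\hat Z=1$) or stays silent ($\hat Z=0$). The label $Z$ is the eventual diagnosis and $Y$ is survival. Physicians respond to the precision of the alerts, so $b=\hat z$ and $a=\hat zz$.

**Our Goal:** Let
$$v(\pi,m)=\mathbb E\sum_{\hat z}\pi(\hat z\mid X)\,f_Y(X,Z,m,\hat z,\epsilon_Y)$$
be the mean outcome when $\pi$ is deployed but trusted as though its performance were $m$. For an untrialed model $\pi_e$ we want $V(\pi_e)$, where $V(\pi)=v(\pi,M(\pi))$.

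Both $v(\cdot,m)$ and $T=(D,N)$ are linear in $\pi$, and we extend them to linear combinations of models. We say that $\pi'$ *covers* $\pi$ if $\pi'>0$ wherever $\pi>0$. In that case
$$v(\pi,M(\pi'))=\mathbb E\left[Y\,\frac{\pi(\hat Z\mid X)}{\pi'(\hat Z\mid X)}\;\Big|\;\Pi=\pi'\right].\tag{1}$$

## 3 Structural Assumptions and Falsification Tests

We first record the assumptions of Zhang et al.

**Assumption 3.1 (Zhang et al., 2026).** For each fixed $(x,z,\epsilon_Y)$:

- (a) *Counterfactual correctness.* The outcome under $\hat z=z$, at any performance, is at least the outcome under any $\hat z\ne z$, at any performance.
- (b) *Performance monotonicity.* If $M$ is a hit rate, the outcome is nondecreasing in $m$ when $\hat z=z$ and nonincreasing otherwise.
- (c) *Neutral prediction.* If a neutral prediction is designated, the outcome under it does not depend on $m$.

We take $b=0$ on a neutral prediction, as precision does on silence. The validity of our bounds and estimator will not need Assumption 3.1. Every causal model that we construct satisfies it, so our impossibility results hold even when it is imposed.

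The condition that we study is the following.

**Assumption 3.2 ($\delta$-appropriate trust).** For a convex class of models $\mathcal P$ and some $\delta\in[0,1]$,
$$v(\pi,M(\pi'))\le V(\pi)+\delta\qquad\text{for all }\pi,\pi'\in\mathcal P.$$

Only the level of trust has to be nearly right. The decision-maker may be far from optimal in other respects. It is also enough to take $\mathcal P$ to be the convex hull of $\pi_e$ and the models used to build the trial.

> **Example 2.1 (continued).** Suppose that a physician follows usual practice when there is no alert. After an alert, she takes $m$ as her prior and observes a finding that is independent of $X$ given $Z$. She then chooses the action $A$ that maximizes the posterior mean of $Y=u(A,Z)$. The true prior among alerted patients is $M(\pi)$, so her rule is best at $m=M(\pi)$, and $\delta=0$. We also have $\delta=0$ in standard off-policy evaluation, where outcomes do not depend on $m$.

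Assumption 3.2 can be falsified. If two models $\pi,\pi'\in\mathcal P$ are trialed and $\pi'$ covers $\pi$, then the right side of (1) cannot exceed $\mathbb E[Y\mid\Pi=\pi]+\delta$. To state its main consequence, we introduce coordinates for performance.

**Definition 3.1 (Anchors).** Fix $\pi_0,\dots,\pi_d\in\mathcal P$ with affinely independent performances, so that $T(\pi_0),\dots,T(\pi_d)$ form a basis of $\mathbb R^{d+1}$. Let $\mathbb S$ be the probability simplex in $\mathbb R^{d+1}$, and let $\mathbb S_\rho=\{\lambda\in\mathbb S:\min_i\lambda_i\ge\rho\}$ for a fixed $0<\rho<1/(2d+2)$. For $\lambda\in\mathbb S$, put
$$\pi_\lambda=\sum_i\lambda_i\pi_i,\qquad m(\lambda)=M(\pi_\lambda),\qquad g(\lambda)=\big(v(\pi_i,m(\lambda))\big)_{i=0}^d,$$
and $G(\lambda)=\lambda\cdot g(\lambda)=V(\pi_\lambda)$. For any model $\pi$, define $c(\pi)\in\mathbb R^{d+1}$ and the *residual* $R_\pi$ by
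$$T(\pi)=\sum_ic_i(\pi)T(\pi_i),\qquad R_\pi(\lambda)=v(\pi,m(\lambda))-c(\pi)\cdot g(\lambda).$$

In Example 2.1, the residual compares $\pi$ with the combination of anchors that raises the same numbers of true and false alerts. It measures the effect of *which* patients are alerted. This effect may be large, but it can hardly depend on trust.

**Theorem 3.1 (Parallel trends).** Under Assumptions 2.1 and 3.2, for all $\pi\in\mathcal P$ and $\lambda,\lambda'\in\mathbb S_\rho$,
$$|R_\pi(\lambda')-R_\pi(\lambda)|\le\omega_\pi(\lambda,\lambda'):=\frac{1+\|c(\pi)\|_1}{\rho}\Big(3\delta+2\sqrt{3\delta\|\lambda'-\lambda\|_1}\Big).$$

The square root cannot be removed.

**Proposition 3.2.** In Example 2.1, there are a population, anchors and a model $\pi$ with the following property. For every $\delta\le1/256$, some outcome mechanism satisfies Assumption 3.1, satisfies Assumption 3.2 for all models, and has
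$$R_\pi(\lambda')-R_\pi(\lambda)=\tfrac14\sqrt\delta\,\big(m(\lambda')-m(\lambda)\big).$$

## 4 Partial Identification Bounds

Chen and Oberst point out that an arm with indiscriminate alerts provides overlap at the wrong level of trust. Theorem 3.1 makes such an arm useful, since the residual measured there can be carried to other levels.

Consider a trial with arms $\pi_{\lambda^1},\dots,\pi_{\lambda^k}$, for distinct $\lambda^j\in\mathbb S_\rho$. These arms need not cover $\pi_e$. Add one exploratory arm that covers $\pi_e$ and has performance $m(\lambda^1)$, which may be poor. By (1), the trial identifies each $g(\lambda^j)$ and also $R_{\pi_e}(\lambda^1)$.

**Theorem 4.1 (Bounds).** Suppose that Assumptions 2.1 and 3.2 hold. Let $\pi_e\in\mathcal P$ and $c=c(\pi_e)$.

(a) We have $V(\pi_e)\ge L$, where
$$L=R_{\pi_e}(\lambda^1)+\max_j\big\{c\cdot g(\lambda^j)-\omega_{\pi_e}(\lambda^1,\lambda^j)\big\}-\delta .$$

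(b) Suppose that $c=\sum_j\alpha_j\lambda^j$ with $\alpha_j\ge0$, and let $\kappa=\sum_j\alpha_j$. Then $V(\pi_e)\le U$, where
$$U=R_{\pi_e}(\lambda^1)+\sum_j\alpha_jG(\lambda^j)+\omega_{\pi_e}(\lambda^1,c/\kappa)+\kappa\delta .$$
If the points $\lambda^j$ with $\alpha_j>0$ have $\ell_1$ diameter $h$, then $U-L\le\kappa h+O\big((1+\kappa)\sqrt\delta\big)$.

(c) If $\delta=0$, then $L$ is tight. There is an outcome mechanism with the same trial distribution that satisfies Assumption 3.2 with $\delta=0$ and has $V(\pi_e)=L$. It satisfies Assumption 3.1 whenever the true mechanism does.

The lower bound evaluates $\pi_e$ at the most favorable level of trust seen in the trial. It applies even when $\pi_e$ outperforms every arm, and it never substitutes a worst-case outcome.

**Tightness of Bounds.** The mechanism in (c) describes a decision-maker who has only the responses already displayed in the trial and who picks the best of them. No tightness is asserted for $U$, or for $L$ when $\delta>0$. The next section instead gives matching rates for every $\delta$.

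## 5 Estimation

We now ask how well the best possible trial can do. A *design* assigns models $\Pi_1,\dots,\Pi_n$ to $n$ independent units. The assignments may have any joint law, but they are independent of the units' data and are made before $\pi_e$ is known. The estimator is given $\pi_e$, $\delta$ and the observations $(\Pi,X,Z,\hat Z,Y)$.

**Assumption 5.1 (Overlap and range).** For some $\gamma>0$, the anchors satisfy $\sum_i\pi_i(\hat z\mid x)\ge\gamma$ everywhere. The future model satisfies $c(\pi_e)\in\mathcal C$, where
$$\mathcal C=\{\kappa\lambda:\ \rho\le\kappa\le1/\rho,\ \lambda\in\mathbb S_{2\rho}\}.$$

The set $\mathcal C$ is compact and convex. The range condition keeps $M(\pi_e)$ inside the range of the anchors and $D(\pi_e)$ away from zero.

> **Example 2.1 (continued).** Let $\pi_0$ alert at random, and let $\pi_1$ apply a high threshold to the current risk score. Any model with precision strictly between theirs satisfies the range condition for small enough $\rho$. This includes models with much better recall than the current score can achieve.

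Fix the law of $(X,Z)$, the metric and the anchors, and define
$$\mathcal R_n(\delta)=\inf_{\text{design},\,\widehat V}\ \sup_{\pi_e,\,f_Y}\ \mathbb E\big|\widehat V-V(\pi_e)\big| .$$
The supremum is over models $\pi_e$ as in Assumption 5.1 and mechanisms satisfying Assumptions 2.1, 3.1 and 3.2, with $\mathcal P$ the convex hull of $\pi_0,\dots,\pi_d,\pi_e$. Define $\mathcal R_{n,k}(\delta)$ in the same way for designs that use a fixed set of at most $k$ models.

**Theorem 5.1 (Minimax rate).** For all $n\ge2$ and $\delta\in[0,1]$,
$$\mathcal R_n(\delta)\asymp\delta+\Big(\frac{\delta^d}{n}\Big)^{\frac1{2d+2}}+s_{n,d},\qquad s_{n,d}=\begin{cases}n^{-1/2},&d=1,\\ \sqrt{\log n/n},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$
If $d=1$, then for all $k\ge1$,
$$\mathcal R_{n,k}(\delta)\asymp\delta+(\delta/n)^{1/4}+n^{-1/2}+k^{-1}.$$
The upper bounds require neither Assumption 3.1 nor knowledge of the law of $(X,Z)$. The lower bounds hold even if that law is known and Assumption 3.2 holds for all models.

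For a scalar metric and enough arms, there are three regimes.

| Gain from misreporting | Minimax error |
|---|---|
| $\delta\le n^{-1}$ | $n^{-1/2}$ |
| $n^{-1}\le\delta\le n^{-1/3}$ | $(\delta/n)^{1/4}$ |
| $\delta\ge n^{-1/3}$ | $\delta$ |

The first row may be unexpected, since $v(\pi_e,\cdot)$ can jump and no arm need have the performance of $\pi_e$. The reason is that at $\delta=0$, $G$ is convex and $g$ is a subgradient of it. Each mixture arm therefore reveals a slope as well as a value, and integrating the slopes makes distant arms informative. For $\delta>0$, integrating over a distance $h$ costs a bias of order $\sqrt{\delta h}$. Balancing this against sampling error gives the middle row.

The following design and estimator attain the rate.

**Definition 5.1 (Pseudo-outcomes).** Give each unit the model $\pi_\Lambda$, with $\Lambda$ drawn independently and uniformly from $\mathbb S_\rho$.

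From the first $\lfloor n/2\rfloor$ units, estimate $T(\pi_e)$ and the $T(\pi_i)$ by sample means. Solve for $c$, choosing arbitrarily if the system is singular, and project onto $\mathcal C$. Write the result as $\hat c=\hat\kappa\hat\lambda$ with $\hat\lambda\in\mathbb S_{2\rho}$.

Let $\nu_d$ be the volume of the $d$-dimensional unit ball, and set
$$h=\rho\min\{1,(n\delta)^{-1/(d+1)}\},\qquad h_0=\rho n^{-1/d},\qquad K(u)=\mathbf 1\{h_0\le|u|\le h\}\,\frac{|u|^{-d}-h^{-d}}{d\,\nu_d}\,u .$$
For each remaining unit, let $W=\Lambda-\hat\lambda$ and $w_i=\pi_i(\hat Z\mid X)/\Pi(\hat Z\mid X)$ for $i\in\{0,\dots,d,e\}$. With $w=(w_0,\dots,w_d)$, define
$$\psi=\operatorname{vol}(\mathbb S_\rho)\,Y\left[\frac{\mathbf 1\{|W|\le h\}}{\nu_dh^d}\,\big(w_e+\hat\kappa\,W\cdot w\big)-\hat\kappa\,K(W)\cdot w\right].$$
The estimator $\widehat V$ is the average of $\psi$ over these units.

For $d=1$ and $k$ arms, cut $\mathbb S_\rho$ into $k$ equal cells and deploy $\pi_{[\Lambda]}$, where $[\Lambda]$ is the midpoint of the cell containing $\Lambda$. The formula for $\psi$ is unchanged.

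The estimator fits no outcome regression and never ranks models by estimated performance. This is why it needs no margin condition.

## 6 Conclusion and Limitations

Counterfactual correctness and performance monotonicity give the direction in which trust moves outcomes. A bound on the gain from misreporting performance also constrains the size of that movement, and it determines how accurately one trial can evaluate later models.

The falsification test bounds $\delta$ only from below, so $\delta$ should be treated as a sensitivity parameter. The optimal design randomizes predictions and includes deliberately weakened models, which will not always be acceptable. Our lower bounds concern designs fixed in advance and do not cover adaptive trials. Finally, the constants are not optimized, and we have not studied the estimator empirically.

## Appendix Overview

Appendix A proves the results of Section 3, Appendix B proves Theorem 4.1, and Appendix C proves Theorem 5.1. Appendix D discusses related work.

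## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Write $c=c(\pi)$, $r=\pi-\sum_ic_i\pi_i$ and $\theta=\rho/(1+\|c\|_1)$. Then $T(r)=0$ and $R_\pi(\lambda)=v(r,m(\lambda))$.

For $\mu\in\mathbb S_\rho$, the combination
$$\pi_\mu+\theta r=\theta\pi+\sum_i(\mu_i-\theta c_i)\pi_i$$
has nonnegative coefficients, whose sum lies in $(0,2]$. Dividing by this sum gives a member of $\mathcal P$. Its performance is $m(\mu)$, because $T(r)=0$.

Take $\mu,\mu'\in\mathbb S_\rho$ and let $\Delta=v(\cdot,m(\mu'))-v(\cdot,m(\mu))$. Assumption 3.2 gives $\Delta(\pi_\mu+\theta r)\le2\delta$ and $\Delta(\pi_{\mu'})\ge-\delta$. Subtracting,
$$\theta\big(R_\pi(\mu')-R_\pi(\mu)\big)\le3\delta+(\mu'-\mu)\cdot\big(g(\mu')-g(\mu)\big).$$

Sum this inequality over $J$ equal steps from $\lambda$ to $\lambda'$. Each step equals $(\lambda'-\lambda)/J$, so the last term telescopes. Since $g$ takes values in $[0,1]^{d+1}$,
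$$\theta\big(R_\pi(\lambda')-R_\pi(\lambda)\big)\le3J\delta+\|\lambda'-\lambda\|_1/J .$$
For $\lambda\neq\lambda'$, take $J=\lceil\sqrt{\|\lambda'-\lambda\|_1/(3\delta)}\rceil$, or let $J\to\infty$ if $\delta=0$. Exchanging $\lambda$ and $\lambda'$ gives the other sign. ∎

### A.2 Proof of Proposition 3.2

Let $X=(X',\chi)$, where $\chi=\pm1$ is a fair coin independent of $(X',Z)$. Let $P(Z=1\mid X')$ be nonconstant with values in $[1/4,3/4]$, so that every precision lies in that interval. Take two anchors of different precision that depend only on $X'$, and let $\pi$ alert exactly when $\chi=1$.

With $\eta=\sqrt\delta/2\le1/32$ and $\epsilon_Y$ uniform on $[0,1]$, set $Y=\mathbf 1\{\epsilon_Y\le p\}$, where
$$p=\frac12+\hat z\left[\frac{2z-1}4+\frac{zm-m^2/2}8+\eta\chi m\right].$$
The bracket has the sign of $2z-1$ and modulus below $1/2$. Its derivative in $m$ is $(z-m)/8+\eta\chi$, which is nonnegative for $z=1$ and nonpositive for $z=0$. Silence is neutral. Hence Assumption 3.1 holds.

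For any model $\pi'$, put $u=m-M(\pi')$. Then
$$v(\pi',m)-V(\pi')\le D(\pi')\big(-u^2/16+\eta|u|\big)\le4\eta^2=\delta .$$

Finally, the first two terms in the bracket contribute to $v$ only through $T$, so they cancel in the residual. The third contributes $\eta m/2$ for $\pi$ and zero for each anchor. Thus $R_\pi(\lambda)$ equals a constant plus $\eta\,m(\lambda)/2$. ∎

## B Proof of Theorem 4.1

**(a)** For each $j$, Assumption 3.2 gives
$$V(\pi_e)\ge v(\pi_e,m(\lambda^j))-\delta=c\cdot g(\lambda^j)+R_{\pi_e}(\lambda^j)-\delta .$$
Apply Theorem 3.1 to the residual.

**(b)** Since $D(\pi_e)>0$, we have $\kappa>0$. The point $\lambda_e=c/\kappa$ lies in $\mathbb S_\rho$, and $M(\pi_e)=m(\lambda_e)$. Therefore
$$V(\pi_e)=R_{\pi_e}(\lambda_e)+\kappa G(\lambda_e).\tag{2}$$
By Assumption 3.2,
$$\kappa G(\lambda_e)=\sum_j\alpha_j\,\lambda^j\cdot g(\lambda_e)\le\sum_j\alpha_j\big(G(\lambda^j)+\delta\big).$$
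Theorem 3.1 now gives $V(\pi_e)\le U$.

For the width, fix $l$ with $\alpha_l>0$. Since $\lambda^l\cdot(g(\lambda^j)-g(\lambda^l))\le\delta$,
$$\sum_j\alpha_jG(\lambda^j)-c\cdot g(\lambda^l)\le\sum_j\alpha_j\Big[(\lambda^j-\lambda^l)\cdot\big(g(\lambda^j)-g(\lambda^l)\big)+\delta\Big]\le\kappa(h+\delta).$$
The remaining terms of $U-L$ are $O((1+\kappa)\sqrt\delta)$, because $\|c\|_1=\kappa$.

**(c)** Write $m_j=m(\lambda^j)$. These values are distinct. Define $\tilde c(m)$ by $\sum_i\tilde c_i(m)T(\pi_i)=(1,m)$, and let $\ell_j(m)=\tilde c(m)\cdot g(\lambda^j)$. Each $\ell_j$ is affine, and $c(\pi)=D(\pi)\,\tilde c(M(\pi))$. Theorem 3.1 with $\delta=0$ gives
$$v(\pi,m_j)=R_\pi(\lambda^1)+D(\pi)\,\ell_j(M(\pi))\qquad\text{for all }\pi\in\mathcal P.\tag{3}$$

Assumption 3.2, applied to $\pi_{\lambda^j}$, shows that $\ell_j(m_j)=\max_i\ell_i(m_j)$. We can therefore choose a measurable $j(m)\in\arg\max_i\ell_i(m)$ with $j(m_i)=i$ for all $i$. Define a new mechanism by
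$$f_Y'(x,z,m,\hat z,\epsilon)=f_Y(x,z,m_{j(m)},\hat z,\epsilon).$$
It agrees with $f_Y$ at the performance of every arm, so the trial distribution is unchanged. By (3), $v'(\pi,m)=v(\pi,m_{j(m)})$ is maximized at $m=M(\pi)$, and $V'(\pi_e)=L$.

Parts (a) and (c) of Assumption 3.1 are inherited from $f_Y$. Part (b) is inherited if $m\mapsto m_{j(m)}$ is nondecreasing, which we can arrange when $d=1$. Indeed, for $m_i<m_j$ the affine function $\ell_j-\ell_i$ is nonpositive at $m_i$ and nonnegative at $m_j$. It is therefore nonpositive below $m_i$ and nonnegative above $m_j$. So the lowest level is optimal below all trialed levels, and the highest is optimal above them. Between two consecutive levels, a single switch from the lower to the higher is optimal. ∎

## C Proof of Theorem 5.1

### C.1 An approximate envelope formula

Define $G^*(\lambda)=\sup_{\mu\in\mathbb S}\lambda\cdot g(\mu)$ on all of $\mathbb R^{d+1}$. This function is $1$-Lipschitz for $\|\cdot\|_1$. By Assumption 3.2, $G\le G^*\le G+\delta$ on $\mathbb S$. In particular,
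$$|G(\lambda)-G(\lambda')|\le\|\lambda-\lambda'\|_1+\delta .\tag{4}$$

**Lemma C.1.** If $\lambda$ and $\lambda+u$ lie in $\mathbb S$, then
$$\Big|G(\lambda+u)-G(\lambda)-\int_0^1g(\lambda+su)\cdot u\,ds\Big|\le\delta+2\sqrt{\delta\|u\|_1}.$$
If $d=1$ and both points lie in $\mathbb S_\rho$, the same bound holds with $g([\lambda+su])$ in the integrand, up to an additional $O(1/k)$.

*Proof.* Assume $u\ne0$. Put $f(s)=G^*(\lambda+su)$, $q(s)=g(\lambda+su)\cdot u$ and $\ell=\|u\|_1$. For $s\in[0,1]$ and any real $\tau$,
$$f(s+\tau)\ge G(\lambda+su)+\tau q(s)\ge f(s)-\delta+\tau q(s).\tag{5}$$
Integrate over $s\in[0,1]$. Since $f$ is $\ell$-Lipschitz,
$$\tau\int_0^1q\le\delta+\int_0^\tau\big(f(1+s)-f(s)\big)\,ds\le\delta+\tau\big(f(1)-f(0)\big)+\ell\tau^2 .$$
Using both signs of $\tau$, we get
$$\Big|\int_0^1q-f(1)+f(0)\Big|\le\delta/|\tau|+\ell|\tau|.\tag{6}$$
Take the infimum over $\tau$, and replace $G^*$ by $G$ at a cost of at most $\delta$.

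For the second claim, extend the rounding $[\cdot]$ periodically to the line containing $\mathbb S$. Use $\tilde f(s)=G^*([\lambda+su])$ and $\tilde q(s)=g([\lambda+su])\cdot u$. If $\tau u$ is a whole number of cells, then $[\lambda+su+\tau u]=[\lambda+su]+\tau u$, so $\tilde f(s+\tau)\ge\tilde f(s)-\delta+\tau\tilde q(s)$ as in (5). Since $|\tilde f-f|=O(1/k)$, inequality (6) holds for $\tilde q$ with an additional $O(1/k)$. Choose the smallest admissible $|\tau|>0$ with $\ell|\tau|\ge\sqrt{\delta\ell}$. Then $\delta/|\tau|\le\sqrt{\delta\ell}$ and $\ell|\tau|\le\sqrt{\delta\ell}+O(1/k)$. ∎

### C.2 Upper bound

Write $c=c(\pi_e)=\kappa\lambda_e$ and $\xi=|\hat c-c|$.

**Estimated performance.** The estimates of $T(\pi_i)$ and $T(\pi_e)$ are means of bounded variables, and the matrix with columns $T(\pi_i)$ is invertible. When the estimation errors are below a small constant, $\xi$ is at most a constant times those errors, because projection onto $\mathcal C$ cannot increase the distance to $c$. The complementary event has probability $O(1/n)$, and $\xi$ is always bounded. Hence $\mathbb E\xi=O(n^{-1/2})$. Also $|\hat\kappa-\kappa|+|\hat\lambda-\lambda_e|=O(\xi)$.

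From here on, condition on the first half of the sample.

**Bias.** Let $B$ be the ball of radius $h$ in the $d$-dimensional space $\{u:\sum_iu_i=0\}$, and let $\operatorname{avg}$ denote the average over $u\in B$. Since $h\le\rho$ and $\hat\lambda\in\mathbb S_{2\rho}$, we have $\hat\lambda+B\subset\mathbb S_\rho$. Also $h_0\le h$.

By (1), $\mathbb E[Yw\mid\Lambda]=g(\Lambda)$ and $\mathbb E[Yw_e\mid\Lambda]=v(\pi_e,m(\Lambda))$. Using $\hat\kappa W=\hat\kappa\Lambda-\hat c$, we obtain $\mathbb E\psi=I_1+\hat\kappa I_2$, where
$$I_1=\operatorname{avg}\big[v(\pi_e,m(\hat\lambda+u))-\hat c\cdot g(\hat\lambda+u)\big],\qquad I_2=\operatorname{avg}G(\hat\lambda+u)-\int_BK(u)\cdot g(\hat\lambda+u)\,du .$$

In $I_1$, replace $\hat c$ by $c$ and apply Theorem 3.1. Since $\sqrt{\delta\xi}\le\delta+\xi$,
$$I_1=R_{\pi_e}(\lambda_e)+O\big(\delta+\sqrt{\delta h}+\xi\big).$$

For $I_2$, the substitution $y=su$ gives
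$$\operatorname{avg}\int_0^1g(\hat\lambda+su)\cdot u\,ds=\frac1{\nu_dh^d}\int_Bg(\hat\lambda+y)\cdot y\int_{|y|/h}^1s^{-d-1}\,ds\,dy=\int_Bg(\hat\lambda+y)\cdot y\,\frac{|y|^{-d}-h^{-d}}{d\,\nu_d}\,dy .$$
The region $|y|<h_0$ contributes $O(h_0)$, and the rest is $\int_BK\cdot g$. Averaging Lemma C.1 over $B$ and applying (4) therefore gives
$$I_2=G(\lambda_e)+O\big(\delta+\sqrt{\delta h}+h_0+\xi\big).$$
By (2), the conditional bias is $O(\delta+\sqrt{\delta h}+h_0+\xi)$.

**Variance.** The weights satisfy $w_i\le1/\rho$ for $i\le d$ and $w_e\le1/(\rho\gamma)$. Moreover $|K(u)|\lesssim|u|^{1-d}$. Thus
$$\mathbb E\psi^2\lesssim h^{-d}+\int_{h_0}^hr^{1-d}\,dr .$$
The integral is $O(1)$ for $d=1$, $O(\log n)$ for $d=2$, and $O(n^{1-2/d})$ for $d\ge3$. In each case it is $O(ns_{n,d}^2)$.

Since $h_0+n^{-1/2}\lesssim s_{n,d}$, we conclude that
$$\mathbb E|\widehat V-V(\pi_e)|\lesssim\delta+\sqrt{\delta h}+(nh^d)^{-1/2}+s_{n,d}.$$
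With our choice of $h$, the two middle terms are $O\big((\delta^d/n)^{1/(2d+2)}+n^{-1/2}\big)$.

**Finitely many arms.** For $d=1$, rounding replaces $m(\lambda)$ and $g(\lambda)$ by $m([\lambda])$ and $g([\lambda])$. In $I_1$, the distance in Theorem 3.1 grows by $O(1/k)$, which costs $O(\sqrt{\delta/k})=O(\delta+1/k)$. In $I_2$, inequality (4) gives $\lambda\cdot g([\lambda])=G(\lambda)+O(\delta+1/k)$, and the integral is handled by the second claim of Lemma C.1. The variance bound is unchanged. The bound on the risk therefore gains only a term $O(1/k)$. ∎

### C.3 Lower bound

**A family of mechanisms.** All performances lie in the unit ball of $\mathbb R^d$. Let $F:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, with $|F|\le2$ on that ball. Let $\nabla F$ be a measurable choice of subgradient, and let $\phi$ take values in $[0,1]$. With $\epsilon_Y$ uniform on $[0,1]$, set $Y=\mathbf 1\{\epsilon_Y\le p\}$, where
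$$p=\frac38+\frac14\mathbf 1\{\hat z=z\}+\frac1{40}\Big[bF(m)+\nabla F(m)\cdot(a-bm)+b\,\phi(m)\Big].$$

The bracket has modulus at most $5b$. So $p\in[1/2,3/4]$ on correct predictions and $p\in[1/4,1/2]$ on incorrect ones, and $p$ is free of $m$ when $b=0$. Parts (a) and (c) of Assumption 3.1 follow.

For a hit rate, the bracket equals
$$b\big[F(m)+F'(m)(y-m)+\phi(m)\big],\qquad y=\mathbf 1\{\hat z=z\},\quad m\in[0,1].\tag{7}$$
By convexity, the height at $y$ of the tangent at $m$ is nondecreasing in $m$ for $m\le y$ and nonincreasing for $m\ge y$. So part (b) holds on any interval where $\phi$ is constant.

Let $B_F(m',m)=F(m')-F(m)-\nabla F(m)\cdot(m'-m)\ge0$. For every model $\pi$,
$$v(\pi,m)-V(\pi)=\frac{D(\pi)}{40}\Big[-B_F(M(\pi),m)+\phi(m)-\phi(M(\pi))\Big].\tag{8}$$
In particular, Assumption 3.2 holds with $\delta=0$ whenever $\phi$ is constant. Moreover, $V(\pi)$ equals $D(\pi)\,(F+\phi)(M(\pi))/40$ plus a term that does not involve $F$ or $\phi$.

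**Reduction to two points.** The map $m(\cdot)$ is a projective bijection from $\mathbb S$ onto the simplex spanned by the anchors' performances. Hence the interior of $m(\mathbb S_{2\rho})$ contains a closed ball $B_0$ of positive radius. Each $t\in B_0$ is the performance of an admissible target $\pi^t=\pi_\lambda$, and $D(\pi^t)\ge\min_iD(\pi_i)>0$.

Write $r=|m-t|\le2$. For each $t$ we will give two mechanisms whose probabilities $p$ differ by at most $e(r)$, and whose values of $F+\phi$ at $t$ differ by $\Delta$. Neither $e$ nor $\Delta$ will depend on $t$.

Fix any design. Since $p\in[1/4,3/4]$, the Kullback–Leibler divergence between the two trial laws is at most
$$\frac{16}3\sum_{i=1}^n\mathbb E\,e\big(|M(\Pi_i)-t|\big)^2,$$
where arms with $D=0$ contribute nothing. The average of this quantity over $t\in B_0$ is $O(nI)$, with $I=\int_{|u|\le2}e(|u|)^2\,du$.

If $nI$ is below a small constant, some $t$ therefore has divergence at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The two mean absolute errors of any estimator sum to at least the gap in $V(\pi^t)$ times one minus this distance (Le Cam's method; see Tsybakov, 2009, Chapter 2). So the risk is $\gtrsim\Delta$.

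Below, $c_0$ is a sufficiently small constant. In the first three constructions $\phi$ is constant, so all assumptions hold for every $\delta$.

**1. The term $n^{-1/2}$.** Take $F=0$, and compare $\phi=0$ with $\phi=\eta=c_0n^{-1/2}$. Then $I\lesssim\eta^2$ and $\Delta=\eta$.

**2. The terms $n^{-1/d}$ and $k^{-1}$.** Take $\phi=0$, and compare $F_0=r$ with $F_1=\max(r,\eta)$. The mechanisms agree for $r>\eta$, so $I\lesssim\eta^d$, while $\Delta=\eta$. Choose $\eta=c_0n^{-1/d}$.

For $d=1$ and $k$ arms, choose instead $\eta=c_0/k$. Some $t\in B_0$ is farther than $\eta$ from the performance of every arm. For that $t$, the two trial laws coincide.

**3. The term $\sqrt{\log n/n}$ for $d=2$.** Take $\phi=0$ and put $\bar r=\max(r,\eta)$. Compare $F_0=r$ with
$$F_1=\bar r+\eta\log(2/\bar r).$$
The radial derivative of $F_1$ is $(1-\eta/r)_+$, which is nondecreasing and lies in $[0,1]$. So $F_1$ is convex and $1$-Lipschitz, and $0\le F_1\le2$ for $r\le2$.

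The inequality $1+\log y\le y$ gives $|F_1-F_0|\le2\eta/\bar r$. Also $|\nabla F_1-\nabla F_0|\le\eta/\bar r$. Thus we may take $e(r)\lesssim\eta/\bar r$, and
$$I\lesssim\eta^2\big(1+\log(2/\eta)\big),\qquad\Delta=\eta\big(1+\log(2/\eta)\big).$$
Choosing $\eta=c_0(n\log n)^{-1/2}$ makes $nI$ small and gives $\Delta\gtrsim\sqrt{\log n/n}$.

**4. The terms involving $\delta$.** In both mechanisms, let $F=r^2/(2h)$ for $r\le h$ and $F=r-h/2$ for $r\ge h$. Compare $\phi=0$ with
$$\phi=\eta\,(1-r/h)_+=\eta\,(1-|\nabla F|).$$
Then $I\lesssim\eta^2h^d$ and $\Delta=\eta$. It remains to check the assumptions for the second mechanism.

The gradient of $F$ is $(1/h)$-Lipschitz. For a convex function this implies
$$B_F(m',m)\ge\tfrac h2\,|\nabla F(m')-\nabla F(m)|^2$$
(Nesterov, 2004, Theorem 2.1.5). With $\zeta=|\nabla F(M(\pi))-\nabla F(m)|$, the bracket in (8) is at most $-h\zeta^2/2+\eta\zeta\le\eta^2/(2h)$. It is also at most $\eta$. So Assumption 3.2 holds for all models whenever
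$$\eta\le\max\{\delta,\sqrt{\delta h}\}.$$

For a hit rate, $B_0$ is a compact subset of $(0,1)$. Expression (7) is continuous in $m$, and on $0<r<h$ its derivative is $b(y-m\pm\eta)/h$. This has the sign required by Assumption 3.1(b) once $h$ and $\eta$ are below half the distance from $B_0$ to $\{0,1\}$. Elsewhere $\phi$ is constant.

Taking $\eta=c_0\delta$ and $h=c_0n^{-1/d}$ gives the term $\delta$. If $n\delta\ge1$, take $h=c_0(n\delta)^{-1/(d+1)}$ and $\eta=\sqrt{\delta h}$. Then $n\eta^2h^d=c_0^{d+1}$ and $\eta\asymp(\delta^d/n)^{1/(2d+2)}$. If $n\delta<1$, this last quantity is at most $n^{-1/2}$, which the first construction covers.

The risk is at least a constant times each term of the stated rate, and hence at least a constant times their sum. ∎

## D Related Work

**Evaluating Untrialed Models.** The causal model with performance as a mediator is due to Chen and Oberst (2025), and Assumption 3.1 is due to Zhang et al. (2026). These are the closest works. Both bound the value of a new model from a given trial, and neither studies minimax error over designs. Wang and Baiocchi (2026) study estimands and designs under repeated exposure to a fixed algorithm.

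**Appropriate Reliance.** The idea that trust should match capability is long established (Lee and See, 2004). Guo et al. (2024) measure mis-reliance by lost payoff relative to a rational decision-maker. Our $\delta$ is also a lost payoff, but its benchmark is the same decision-maker responding to a different performance, and we use it for identification.

**Elicitation.** At $\delta=0$, Assumption 3.2 says that $v$ is a consistent scoring function for $M$. The $\delta=0$ case of Theorem 3.1 is then a form of the characterization of such scores (Savage, 1971; Osband, 1985; Gneiting, 2011; Frongillo and Kash, 2015). What we add is the approximate version, its sharp order, and its use as a parallel-trends restriction.

**Envelope Theorems and Near-Rationality.** The $\delta=0$ case of Lemma C.1 is the envelope theorem (Milgrom and Segal, 2002). Akerlof and Yellen (1985) and Chetty (2012) use the principle that a payoff loss of order $\delta$ permits behavioral deviations of order $\sqrt\delta$. The square roots in our results reflect the same principle.

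**Regression with Derivative Data.** Hall and Yatchew (2007) show that noisy observations of exact derivatives give root-$n$ estimation in one dimension, and in higher dimensions when mixed partial derivatives are also observed. Our parametric rate at $d=1$ and $\delta=0$ rests on that phenomenon, and the kernel $K$ comes from the classical Sobolev integral representation. Our setting provides only approximate first-order subgradients, and Theorem 5.1 gives the resulting rate in every dimension.
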